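# Counting Behaviour in Noisy ReLU RNNs: Failure at Every Width and a Tower Law for Bounded-Precision Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A single ReLU cell with exactly set weights can count brackets without limit, because its activation is unbounded. The classical theorems that reduce noisy recurrent networks to finite automata need a bounded state space or a similar compactness condition. They therefore do not say whether a wide ReLU RNN can count under noise. We settle this question for single-layer ReLU RNNs that read one token per timestep. The noise is added to the pre-activations and is drawn independently at each timestep from an almost everywhere continuous density with bounded support. However small the noise, no such network, of any width and with any real weights, accepts the semi-Dyck-1 language with bounded error. Moreover, every language that has a neutral string and is accepted with probability one is regular.

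Failure can nevertheless be postponed for a non-elementary time. We construct networks with $O(k)$ cells and bounded integer weights that count correctly under worst-case bounded noise, on strings of any length, up to a nesting depth that is a tower of $k$ exponentials. For weights of fixed precision and uniform noise we prove a matching upper bound. The length up to which $d$ cells can count reliably is then a tower of height $\Theta(d)$, whereas it is at most $2^{O(d\log d)}$ with a bounded activation function.

## 1 Introduction

With exact arithmetic, Recurrent Neural Networks (RNNs) can simulate any Turing machine [Siegelmann and Sontag, 1992]. How much of this power remains in an imperfect network is often examined through *counting*, one of the simplest tasks that need unbounded memory. Weiss et al. [2018] separate architectures on this basis. At finite precision, networks with squashing activations cannot count indefinitely, while networks of Rectified Linear Units (ReLUs) can keep a count in an activation that grows.

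El-Naggar et al. [2023] determine exactly when one ReLU cell counts, that is, accepts the semi-Dyck-1 language. Two of their three Counter Indicator Conditions (CICs) are equalities: the recurrent weight is 1, and the contributions of the two brackets cancel. In their experiments, small deviations from these equalities accumulate until the network reaches a First Point of Failure. A single cell has no means of repairing such errors. A wider network might have, since it can copy its counter, amplify it far above the errors, and restore it with the help of other cells.

In this paper, we ask how much width can achieve when the deviations are small, additive and fresh at every timestep. The weights may be tuned exactly and the activations may be arbitrarily large. We find that error correction is possible to a non-elementary extent, but never indefinitely.

For single-layer ReLU RNNs reading one token per timestep, we contribute:

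- A proof that, under any noise law in the sense of Definition 4, no network accepts the semi-Dyck-1 language with bounded error.
- A characterisation of the languages with a neutral string that can be accepted with probability one under such noise. They are exactly the regular ones, and this is false without the neutral string.
- Matching bounds for weights of fixed precision and uniform noise, showing that the best $d$-cell network first becomes unreliable at a length that is a tower of exponentials of height $\Theta(d)$.

## 2 Related Work

Without noise, ReLU RNNs can implement counters and stacks [Weiss et al., 2018, Korsky and Berwick, 2019, Bhattamishra et al., 2020, Merrill et al., 2026]. Trained counters typically fail on long strings [El-Naggar et al., 2022], and the CICs explain this for one cell [El-Naggar et al., 2023]. Hewitt et al. [2020] study brackets of bounded depth with a constant number of bits per cell, so that $d$ cells have $2^{O(d)}$ configurations. Stogin et al. [2020] obtain stable simulations by adding a stack memory that grows.

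The closest results to ours are those of Casey [1996] and Maass and Orponen [1998], who show that noise restricts networks with a bounded state space to regular languages. Maass and Sontag [1999] obtain a stronger restriction for Gaussian noise. Ben-Hur et al. [2004] allow general state spaces under a quasi-compactness condition, which also forces regularity. These theorems cannot hold for ReLU RNNs in general, since we exhibit one that accepts a non-regular language under noise (Proposition 8).

An unbounded state space can indeed defeat noise. Graça et al. [2008] simulate Turing machines robustly with analytic maps that pull every coordinate towards the nearest integer. Baeumer and Kresin [2026] protect a stack in a ReLU Hawkes process by letting its scale grow geometrically. Our upper bound has to exclude all such strategies for a network that must also keep up with its input. To our knowledge, neither this bound nor the tower construction has appeared before.

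We use several known ideas. Neutral letters as a test of expressive power come from Barrington et al. [2005]. The upper bound uses leverage scores from linear algebra, a splitting of the noise in the manner of Nummelin [1978], and the one-way communication bound for comparing two numbers [Miltersen et al., 1998]. The construction uses the simulation of automata by Minsky [1967], in a stable form as in Omlin and Giles [1996]. It also uses redundant digits with scheduled carries, as in real-time simulations of counters [Seiferas and Vitányi, 1988].

## 3 Formalising Counting Behaviour under Noise

### 3.1 Counting Languages and Neutral Strings

**Definition 1** (semi-Dyck-1 language). *The count of a string over $\{\langle,\rangle\}$ starts at $0$, increases by $1$ on $\langle$, and decreases by $1$ on $\rangle$ unless it is already $0$. The depth of a string is the largest count of a prefix. The semi-Dyck-1 language consists of the strings with count $0$.*

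This is the counter machine description of El-Naggar et al. [2023]. The Dyck-1 language consists of the well-balanced strings. The two languages agree on all prefixes of Dyck-1 strings.

**Definition 2** (Neutral String). *A non-empty string $z$ is neutral for a language $L$ if $uzv\in L\Leftrightarrow uv\in L$ for all strings $u,v$.*

For example, $\langle\rangle$ is neutral for the Dyck-1 and semi-Dyck-1 languages.

### 3.2 Noisy ReLU RNNs as Counters

**Definition 3** (ReLU RNN). *A $d$-cell ReLU RNN over a finite alphabet $\Sigma$ consists of a matrix $U\in\mathbb R^{d\times d}$, a vector $w_a\in\mathbb R^d$ for each token $a$, and a Borel set $F\subseteq\mathbb R^d$. On input $x_1\cdots x_n$ with noise vectors $\eta_1,\dots,\eta_n$, it computes $p_0=h_0=0$ and*

$$p_t=Uh_{t-1}+w_{x_t}+\eta_t,\qquad h_t=\max(0,p_t).$$

*It accepts if $h_n\in F$. We call $p_t$ the state. The network has precision $Q$, for a positive integer $Q$, if all entries of $U$ and the $w_a$ are multiples of $1/Q$ of absolute value at most $Q$.*

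The vectors $w_a$ include the bias, and $F$ stands for an arbitrary output layer. For $d=1$ and $F=\{0\}$, the CICs read $U=1$ and $w_\langle=-w_\rangle>0$.

**Definition 4** (Noise Law). *A noise law is a probability density on $\mathbb R^d$ that has bounded support and is continuous almost everywhere. Under a noise law, the $\eta_t$ are independent with this density.*

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, with non-integer arguments rounded down. Let $\log^*Q$ be the least integer $k\ge0$ with $\mathrm{tow}(k)\ge Q$. The letter $C$ denotes absolute constants. Our two main results are the following.

**Theorem 5.** *Let $\mathcal R$ be a $d$-cell ReLU RNN with arbitrary real weights, run under any noise law, and let $0<\gamma\le 1/2$. In items 1 and 2, the alphabet is $\{\langle,\rangle\}$ and correctness refers to the semi-Dyck-1 language.*

1. *There is a string that $\mathcal R$ classifies correctly with probability less than $1/2+\gamma$.*
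2. *There is a Dyck-1 string on which $\mathcal R$ is correct at every timestep with probability less than $\gamma$.*
3. *Let $L$ be a language with a neutral string. If $\mathcal R$ decides membership in $L$ correctly with probability $1$ on every string, then $L$ is regular.*

*If $\mathcal R$ has precision $Q$ and the noise is uniform on $[-\delta,\delta]^d$ with $1/Q\le\delta\le1$, then the strings in items 1 and 2 can be chosen of length at most $\mathrm{tow}(C(d/\gamma+\log^*Q))$.*

**Theorem 6.** *For every $k\ge1$ there is a ReLU RNN with at most $Ck$ cells, integer weights of absolute value at most $C$, and a half-space $F$, with the following property. For every noise sequence with entries in $[-1,1]$, it decides membership in the semi-Dyck-1 language correctly on all strings of depth at most $\mathrm{tow}(k)$, whatever their length.*

Let $N(d,Q)$ be the largest $N$ such that some $d$-cell network of precision $Q$ classifies each string of length at most $N$ correctly with probability at least $2/3$. Here the language is semi-Dyck-1 and the noise is uniform on $[-1,1]^d$.

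**Corollary 7.** *For all $d,Q\ge C$,*

$$\mathrm{tow}(d/C)\le N(d,Q)\le\mathrm{tow}\big(C(d+\log^*Q)\big).$$

*If the ReLU is replaced by any measurable activation with values in $[-1,1]$, the corresponding length is at most $(dQ)^{Cd}$.*

The next statement gives the converse of item 3 and shows that its hypothesis cannot be dropped.

**Proposition 8.** *Each regular language, and also the non-regular language $\{\langle^n\rangle^{n+5}:n\ge1\}$, is accepted by some ReLU RNN under every noise sequence with entries in $[-1,1]$.*

## 4 Limits of Counting under Noise

We separate the directions in which the network behaves linearly for a long time from the remaining directions. In the linear directions, noise hides what was read at most timesteps. The remaining part of the state holds little information as long as it is small. If it becomes large, we gain one more linear direction over a shorter period, and this can happen only $d$ times.

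### 4.1 Linear Directions

Norms are Euclidean. Fix $\Lambda\ge2$ with $\|U\|\le\Lambda$ and $|w_a|+|\eta|\le\Lambda$ for all tokens $a$ and all $\eta$ in the support of the noise. Put $G(p)=U\max(0,p)$.

A *run from $p$* is a sequence with $q_0=p$ and $|q_t-G(q_{t-1})|\le\Lambda$. The *free run* is $\bar p_t=G^t(p)$. Since $G$ is $\Lambda$-Lipschitz, every run from $p$ satisfies

$$|q_t-\bar p_t|\le\Lambda^{t+1}.\tag{1}$$

Fix a state $p$ and a horizon $T\ge1$. For $0\le t<T$, let $D_t$ be the diagonal 0/1 matrix that selects the positive coordinates of $\bar p_t$. Put $A_t=UD_t$ and $\Phi_t=A_{t-1}\cdots A_0$, with $\Phi_0$ the identity, so that $\bar p_t=\Phi_tp$. Call cell $i$ *firm* at time $t<T$ if $|\bar p_t(i)|>2\Lambda^T$. Define

$$V_0=\{v:(\Phi_tv)(i)=0\text{ whenever }t<T\text{ and }i\text{ is not firm at time }t\},\qquad V_t=\Phi_tV_0.$$

The *rank* of $p$ at horizon $T$ is $k_T(p)=\dim V_T\in\{0,\dots,d\}$. For fixed $T$, these matrices and subspaces take finitely many values and depend measurably on $p$.

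**Lemma 9.** *Let $q,q'$ be the states at time $t<T$ of two runs from $p$. If $q-q'\in V_t$, then $G(q)-G(q')=A_t(q-q')\in V_{t+1}$.*

*Proof.* The two states differ only in firm cells. By (1), both have the sign of $\bar p_t$ in those cells. □

**Lemma 10.** *For every integer $S\ge1$ there is a number $R(S)$, independent of $p$ and $T$, with the following property. If $S<T$, $S\le s\le T$ and $(q_t)$ is a run from $p$, then*

$$k_S(q_{s-S})\ge k_T(p),$$

*and the inequality is strict if $\operatorname{dist}(q_s,V_s)>R(S)$. For precision $Q$, one can take $R(S)\le(dQ\Lambda)^{CdS}$.*

*Proof.* Put $a=s-S$ and $p'=q_a$. Primes mark the objects defined from $p'$ with horizon $S$.

The free run from $p'$ continues a run from $p$, so (1) gives $|\bar p'_t-\bar p_{a+t}|\le\Lambda^T$ for $t<S$. If cell $i$ is firm for $p$ at time $a+t$, then $|\bar p'_t(i)|>\Lambda^T\ge2\Lambda^S$. Hence it is firm for $p'$ at time $t$, with the same sign. It follows that $A'_t$ agrees with $A_{a+t}$ on $V_{a+t}$, and that vectors of $V_{a+t}$ vanish on all cells that are not firm for $p'$ at time $t$. Therefore $V_a\subseteq V'_0$ and $V_s\subseteq V'_S$. Since $\dim V_s\ge\dim V_T$, the inequality follows.

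The space $V'_0$ is the common kernel of a set of rows of the matrices $\Phi'_t$ with $t<S$. Only finitely many such sets are possible. So there is $\sigma=\sigma(S)$ such that the distance of any vector from the kernel is at most $\sigma$ times the largest absolute value that these rows take on it. On $p'$ these values are at most $2\Lambda^S$, because the rows belong to cells that are not firm. Applying $\Phi'_S$ and then (1), we obtain

$$\operatorname{dist}(q_s,V'_S)\le2\sigma\Lambda^{2S}+\Lambda^{S+1}=:R(S).$$

If $\operatorname{dist}(q_s,V_s)>R(S)$, the inclusion $V_s\subseteq V'_S$ is therefore strict.

For precision $Q$, multiply a maximal independent subset of the rows by $Q^S$. This gives an integer matrix $W$ with $\det(WW^\top)\ge1$, whose singular values are at most $\Gamma=\sqrt d\,(Q\Lambda)^S$. Its least singular value is then at least $\Gamma^{1-d}$, so $\sigma=\Gamma^d$ suffices. □

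### 4.2 Hiding Inputs in the Noise

The first lemma says that, in any linear system, a change at a typical time can be imitated by much smaller changes spread over all times. It does not matter whether the system expands or contracts.

**Lemma 11.** *Let $M_t:V_t\to\mathbb R^d$, for $t$ in a finite set $I$, be linear maps on Euclidean spaces. There are numbers $\lambda_t\ge0$ with $\sum_t\lambda_t\le d$ such that, for all $s\in I$ and $v\in V_s$, some vectors $v_t\in V_t$ satisfy*

$$\sum_tM_tv_t=M_sv,\qquad\sum_t|v_t|^2\le\lambda_s|v|^2.$$

*Proof.* In $\bigoplus_tV_t$, let $\Pi$ be the orthogonal projection onto the orthogonal complement of the kernel of $(v_t)\mapsto\sum_tM_tv_t$. Its trace is at most $d$. Let $\lambda_s$ be the trace of its diagonal block on $V_s$. Regard $v$ as a vector of the direct sum and take $(v_t)=\Pi v$. This has the same image as $v$, and $|\Pi v|^2=v^\top\Pi v\le\lambda_s|v|^2$. □

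For $r>0$, a *bump* in a Euclidean space is a random vector whose coordinates in some orthonormal basis are independent, with density $r^{-1}\cos^2(\pi y/2r)$ on $[-r,r]$. A tuple of independent bumps is a bump in the direct sum. We write TV for total variation distance.

**Lemma 12.** *For a bump $\beta$ and a vector $v$ of the same space, $\mathrm{TV}(\beta,\beta+v)\le2|v|/r$.*

*For every noise law and $0<\varepsilon<1$ there is $r>0$ with the following property. For any bump $\beta$ in $\mathbb R^d$, the noise can be generated as $\alpha+\chi\beta$, where $(\alpha,\chi)\in\mathbb R^d\times\{0,1\}$ is independent of $\beta$ and $\Pr(\chi=0)\le\varepsilon$. Moreover, $\alpha+\chi b$ lies in the support of the noise whenever $|b|<r\sqrt d$. For uniform noise on $[-\delta,\delta]^d$, one can take $r=\varepsilon\delta/d^{3/2}$.*

*Proof.* Let $\psi$ be the density of $\beta$. The function $\sqrt\psi$ is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each of norm $\pi/2r$. Translating it by $v$ therefore changes it by at most $\pi|v|/2r$ in $L^2$. By the Cauchy–Schwarz inequality, this bounds the total variation distance.

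Let $f$ be the noise density and put $f_r(a)=\inf\{f(y):|y-a|<r\sqrt d\}$. As $r$ decreases to $0$, $f_r$ increases to $f$ almost everywhere. Choose $r$ with $\int f_r\ge1-\varepsilon$. Since $|\beta|<r\sqrt d$ almost surely, we have $f_r*\psi\le f$. Give $\alpha$ the sub-probability density $f_r$ on the event $\chi=1$, and $f-f_r*\psi$ on the event $\chi=0$. In the uniform case, the stated $r$ gives $\int f_r=(1-\varepsilon/d)^d\ge1-\varepsilon$. □

A *test family* consists of a non-empty prefix-closed set $P$ of strings, a string $z$ of length $\ell\ge1$, and a choice of strings $y_1,\dots,y_n$ for each $u\in P$ and $n\ge1$. We require that the $y_i$ have a common length $B$ with $1\le B\le\ell n$, and that $uz^ay_i\in P$ for all $a\ge0$ and all $i$.

**Lemma 13** (Bottleneck). *For every test family and $0<\varepsilon\le1/10$, there are $u\in P$ and integers $K\ge1$ and $a,a'\ge0$ with the following property. Put*

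$$b=\lceil\varepsilon^{-2}\log_2(K+1)\rceil,\qquad n=2^b,\qquad x^i=uz^ay_iz^{a'}\quad(1\le i\le n).$$

*There is a random variable $\mathcal E$, generated together with the first $|x^i|$ noise vectors and not depending on $i$, and there are labels $\kappa_i(\mathcal E)\in\{0,\dots,K\}$, such that:*

- *$\Pr(\kappa_i=0)\le3\varepsilon$ for each $i$;*
- *if $\kappa_i=\kappa_j\ne0$, the conditional laws given $\mathcal E$ of the states after $x^i$ and $x^j$ are within $2\varepsilon$ in total variation.*

*Proof.* Take $r$ from Lemma 12. The support of the noise contains a ball of radius $r\sqrt d$, so $r\sqrt d\le\Lambda$. For a horizon $S$, put

$$K=\left\lceil\frac{4\sqrt d\,(R(S)+\Lambda)}{\varepsilon r}\right\rceil^d,\qquad m=\left\lceil\frac{16d\Lambda^{2\ell n+2}}{\varepsilon^3r^2}\right\rceil,\qquad S^+=\ell(S+m+n),\tag{2}$$

where $n$ is obtained from $K$ as in the statement. Write $p_u$ for the random state after a string $u$.

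**Claim.** Let $u\in P$ and $T=S^+$. Either the lemma holds with this $u$ and $K$ and with $|x^i|\le|u|+T$, or there is $u'\in P$ with $|u'|\le|u|+T$ and

$$\mathbb E\,k_S(p_{u'})\ge\mathbb E\,k_T(p_u)+\varepsilon.$$

The claim implies the lemma. Put $S_0=1$, $S_{j+1}=S_j^+$ and $J=\lfloor d/\varepsilon\rfloor+1$. Start with the empty string, and apply the claim with $S=S_{J-1},S_{J-2},\dots,S_0$ in turn. Ranks lie between $0$ and $d$, so the second alternative cannot occur $J$ times. We also obtain

$$|x^i|\le JS_J.\tag{3}$$

We now prove the claim. Measure time from the end of $u$, and let $V_t$ and $A_t$ be defined from $p=p_u$ with horizon $T$. Put $N=\ell(S+m)+B\le T$. For $1\le t\le N$, let $M_t$ be the restriction of $A_{N-1}\cdots A_t$ to $V_t$. Given $p$, use Lemma 12 to generate the noise, independently for each $t$, as

$$\eta_t=\alpha_t+\chi_t(\beta_t+\beta'_t),$$

where $\beta_t$ and $\beta'_t$ are independent bumps in $V_t$ and $V_t^\perp$. Setting any of these bumps to zero still gives a run from $p$.

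*Placing the strings $y_i$.* Apply Lemma 11 to $I=\{t:\chi_t=1\}$, and put $\lambda_t=0$ outside $I$. The $\lambda_t$ do not depend on the tokens after $u$. Among the $m$ times $s=\ell a+B$ with $S\le a<S+m$, fix one with $\mathbb E\lambda_s\le d/m$. Put $a'=S+m-a$. In $x^i$, the block $y_i$ then ends at time $s$ and the whole string ends at time $N$.

Suppose that, for some $i$, the state after $uz^ay_i$ is farther than $R(S)$ from $V_s$ with probability more than $\varepsilon$. Remove the last $S$ tokens of this string to obtain $u'\in P$. Lemma 10 gives the second alternative. From now on, assume that there is no such $i$.

*Defining the labels.* Let $\mathcal E$ consist of $p$, all pairs $(\alpha_t,\chi_t)$, and all $\beta'_t$ with $t\ne s$. Given $\mathcal E$, the remaining randomness consists of the independent bumps $\beta_1,\dots,\beta_N$ and $\beta'_s$. Let $q^i$ be the state at time $s$ on $x^i$ when these are set to zero. It is a function of $\mathcal E$. By Lemma 9, the true state at time $s$ lies in $q^i+\chi_s\beta'_s+V_s$.

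Put $\kappa_i=0$ if any of the following holds:

$$\chi_s=0,\qquad\lambda_s>\frac d{\varepsilon m},\qquad\operatorname{dist}(q^i,V_s)>R(S)+\Lambda.$$

Each has probability at most $\varepsilon$, by Lemma 12, Markov's inequality and our assumption, respectively. Divide the cube $[-R(S)-\Lambda,R(S)+\Lambda]^d$ into $K$ boxes of diameter at most $\varepsilon r/2$. If none of the three holds, let $\kappa_i$ be the number of the box containing the projection of $q^i$ onto $V_s^\perp$.

*Comparing equal labels.* Fix $\mathcal E$ with $\kappa_i=\kappa_j\neq0$. Let $\Psi$ map a state at time $s$ to the state at time $N$ obtained by reading $z^{a'}$ with noise $\alpha_t+\chi_t\beta'_t$. By repeated use of Lemma 9, the true state after $x^i$ is

$$\Psi(q^i+\beta'_s)+Z,\qquad Z=\sum_{t\in I}M_t\beta_t.$$

The same formula holds for $j$, and $Z$ is independent of $\beta'_s$.

Write $q^i-q^j=v+v'$ with $v\in V_s$ and $v'\in V_s^\perp$. Equal labels give $|v'|\le\varepsilon r/2$. The runs defining $q^i$ and $q^j$ agree until time $s-B$, so (1) gives $|v|\le2\Lambda^{B+1}$.

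By Lemma 12, we can couple two copies $\zeta_i,\zeta_j$ of $\beta'_s$ so that $\zeta_j=\zeta_i+v'$ with probability at least $1-\varepsilon$. On this event, $q^i+\zeta_i$ and $q^j+\zeta_j$ differ by $v$, and Lemma 9 gives

$$\Psi(q^i+\zeta_i)-\Psi(q^j+\zeta_j)=M_sv.$$

By Lemma 11, adding $M_sv$ to $Z$ can be achieved by translating the bump $(\beta_t)_{t\in I}$ by a vector of norm at most $\sqrt{\lambda_s}\,|v|$. Hence

$$\mathrm{TV}(Z,Z+M_sv)\le\frac{4\Lambda^{B+1}}r\sqrt{\frac d{\varepsilon m}}\le\varepsilon.$$

The two errors add up to at most $2\varepsilon$, which proves the claim. □

### 4.3 From the Bottleneck to Failure

*Proof of Theorem 5.* In Lemma 13 we always have $n\ge(K+1)^{1/\varepsilon^2}\ge(K+1)/\varepsilon$.

For items 1 and 2, let $P$ be the set of prefixes of Dyck-1 strings, let $z=\langle\rangle$, and let $y_i=\langle^{2i}z^{n-i}$. Apply Lemma 13 with $\varepsilon=\gamma/10$. If $u$ has count $c$, then $x^i$ has count $c+2i$.

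For each $\mathcal E$ and each label $\kappa$ in use, let $\nu(\mathcal E,\kappa)$ be the conditional law of the state after $x^i$ for the least $i$ with that label. Replacing the true state after any $x^i$ by a sample from $\nu(\mathcal E,\kappa_i)$ changes the probability of any later event by at most $5\varepsilon$.

*Item 1.* The string $x^i\rangle^{c+2j}$ is in the semi-Dyck-1 language exactly when $i\le j$. Suppose that all these strings, for $1\le i,j\le n$, are classified correctly with probability at least $1/2+\gamma$. Then from $\mathcal E$, $\kappa_i$ and $j$ alone we can decide whether $i\le j$, with success probability at least $1/2+\gamma/2$.

Choose $i$ uniformly, independently of $\mathcal E$. Each of the $b$ binary digits of $i-1$ is determined by one such comparison, with $j$ a function of the more significant digits. By Fano's inequality, its entropy given those digits, $\mathcal E$ and $\kappa_i$ is at most $1-\gamma^2/2$ bits. The chain rule gives

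$$b-\log_2(K+1)\le H(i\mid\mathcal E,\kappa_i)\le b(1-\gamma^2/2).$$

This contradicts $b\gamma^2\ge100\log_2(K+1)$.

*Item 2.* Feed closing brackets to the network after $x^i$. If it is correct at every timestep of the Dyck-1 string $x^i\rangle^{c+2i}$, then the first of these brackets at which it accepts is number $c+2i$. For a fixed law of the starting state, these events are disjoint for different $i$. For each $\mathcal E$ there are at most $K+1$ laws $\nu(\mathcal E,\kappa)$. The $n$ success probabilities therefore sum to at most $K+1+5\varepsilon n\le6\varepsilon n$, and one of them is less than $\gamma$.

*Item 3.* Suppose that $L$ is not regular, and let $z$ be a neutral string of length $\ell$. Call a string $u$ *live* if its residual $\{v:uv\in L\}$ is not regular. The set $P$ of live strings is non-empty and prefix-closed.

The live extensions of a live string $u$ have infinitely many residuals. Otherwise, every residual reachable from $u$ would be one of these finitely many, or a residual of one of their finitely many regular one-token successors. The residual of $u$ would then be regular.

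Consequently, the number of residuals reached by live extensions of at most $t$ tokens increases strictly with $t$, since it would remain constant once it stalled. So there are $\ell n$ live extensions by fewer than $\ell n$ tokens with distinct residuals. Choose $n$ of them whose lengths are congruent modulo $\ell$, and pad them with copies of $z$ to a common length between $1$ and $\ell n$. Inserting $z$ does not change a residual, so this defines a test family.

Apply Lemma 13 with $\varepsilon=1/10$. The $x^i$ have distinct residuals, so any two are distinguished by a suffix. As the network is correct with probability $1$, their conditional laws are at total variation distance $1$ for almost every $\mathcal E$. Thus at most $K$ of the labels $\kappa_i$ are non-zero. But the expected number of non-zero labels is at least $0.7n>K$, a contradiction.

*The length bound.* By (3), the strings in items 1 and 2 have length at most $2JS_J$. Take $\Lambda=2dQ$ and $r=\varepsilon\delta/d^{3/2}$. By Lemma 10 and (2), there is $X=(dQ/\gamma)^{C}$ such that $S^+\le2^{2^{XS}}$ for all $S\ge1$. Hence $XS_{j+1}$ is at most a threefold exponential of $XS_j$, and $S_J\le\mathrm{tow}(3J+\log^*X)$. Since $J=O(d/\gamma)$, the bound follows. □

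## 5 Counting up to a Tower of Exponentials

The construction is a chain of levels, each of constant size. A level that may spend $\tau$ timesteps on an operation can amplify a signal to a size exponential in $\tau$. It can then hold a number against the noise for an exponential time, and it uses this to give the next level an exponentially slower clock.

We write $a\leftarrow E$ to mean that the next value of cell $a$ is $\max(0,E+\eta)$, where $E$ is computed from the current values. Until the end of Section 5.3, we assume $|\eta|\le0.01$ and allow initial values in $\{0,1\}$. Notation is independent of Section 4.

### 5.1 Automata and Pulses

**Lemma 14.** *Consider finite automata that each move once per timestep. A move may depend on the automaton's state, the current token and the states of neighbouring automata. In designated states, it may also depend on whether a given cell was zero two timesteps earlier. If every value so tested is $0$ or at least $1/2$, the automata can be simulated without error, using integer weights of absolute value at most $4$.*

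*Each state is represented by a signal: a sum of cells that lies in $[0.99,1.01]$ in that state and is $0$ otherwise. The number of cells for an automaton depends only on the alphabet, its own size and the sizes of its neighbours.*

*Proof.* For each tested cell $e$, add cells $e^0\leftarrow1-4e$ and $e^1\leftarrow4e-1$. If $e$ is $0$ or at least $1/2$, one of these becomes $0$ and the other at least $0.99$.

Use one cell for each case of the transition function. Its update is $1$ minus $4$ times the sum of everything that contradicts the case: the indicators of the other tokens, the signals of the other states and, if a test is made, $e^0$ or $e^1$. The cell of the actual case receives no inhibition and takes a value in $[0.99,1.01]$. Every other cell receives inhibition at least $3.96$ and takes the value $0$. Values of $e$ at times when it is not tested only add inhibition to cells that are already switched off.

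The signal of a state is the sum of the cells whose cases lead to it. For the initial state, add a cell that starts at $1$ and has update $-1$. □

A *pulse generator* with base $\theta\in\{4,8\}$ is driven by two signals $s,s'$ and has three cells:

$$a\leftarrow\theta a+4s-1-4\theta^4g,\qquad b\leftarrow\theta^2b+7s'-1-4\theta^4g,\qquad g\leftarrow b-a-1-4\theta^4g.$$

It is *at rest* if $a=b=g=0$, and it remains at rest while both signals are off.

**Lemma 15.** *Suppose that the generator is at rest at time $0$, that $s$ is on only at time $0$, and that $s'$ is on only at time $\tau\ge1$. Then $g$ is zero up to time $2\tau+1$ and lies in $[2\theta^{2\tau},4\theta^{2\tau}]$ at time $2\tau+2$. At time $2\tau+3$ the generator is at rest again.*

*Proof.* We have $a_1\in[2.95,3.05]$ and $b_{\tau+1}\in[5.92,6.08]$, and $b$ is zero before then. Summing the geometric series of the terms $-1+\eta$ shows that, until $g$ takes effect,

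$$2.6\le a_t/\theta^{t-1}\le3.1\quad(t\ge1),\qquad5.8\le b_t/\theta^{2(t-\tau-1)}\le6.1\quad(t>\tau).$$

Hence $b_t\le a_t$ for $t\le2\tau$, while $b_t-a_t\in[2.7\,\theta^{2\tau},3.5\,\theta^{2\tau}]$ for $t=2\tau+1$. This gives the pulse. In the following update, each cell receives inhibition at least $8\theta^{2\tau+4}$ and excitation at most $6.1\,\theta^{2\tau+4}$, so all three become zero. □

The height of a pulse depends on the noise, but its timing does not.

### 5.2 Registers

Consider an automaton that receives a *beat* every $\tau\ge10$ timesteps. It can fire a generator by switching on $s$ and $s'$, for one timestep each, after two consecutive beats.

**Lemma 16.** *With a constant number of further cells, and integer weights independent of $\tau$, the automaton can operate a register holding a non-negative integer. The operations are reset, increment, decrement of a positive value, and test for zero. They are performed one at a time, and each takes at most six beats. A reset gives the value $0$ or, in a variant called a timer, the value $2^\tau$.*

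*The register works without error if its first operation is a reset and it never goes more than $3^\tau$ timesteps without a reset, counting from time $0$.*

*Proof.* Use a generator $g_{\rm seed}$ with base $4$, and generators $g_{\rm clr},g_+,g_-$ with base $8$. The register has the cells

$$u\leftarrow u+g_{\rm seed}-g_{\rm clr},\qquad m_+\leftarrow u-g_+,\qquad m_-\leftarrow u-g_-,$$
$$x\leftarrow x+m_--m_+-g_{\rm clr},\qquad e\leftarrow2x-u.$$

A timer has one more generator $g_{\rm stop}$ with base $8$, and the cells

$$v\leftarrow2v-1+2g_{\rm seed}-g_{\rm stop},\qquad m\leftarrow v,\qquad m'\leftarrow v-g_{\rm stop}.$$

In a timer, $m-m'$ is added to the update of $x$. All cells start at zero.

A reset produces pulses of $g_{\rm clr}$, $g_{\rm seed}$ and, in a timer, $g_{\rm stop}$, in this order and exactly $\tau$ timesteps apart. An increment fires $g_+$, a decrement fires $g_-$, and a test reads $e$. By Lemma 15, six beats suffice for each.

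Put $H=3^\tau$. We show inductively that $u,x,v\le8\cdot48^\tau$. A pulse with base $8$ has height at least $2\cdot64^\tau>32\cdot48^\tau$, so it then sets every register cell it inhibits to zero. Without pulses, $m_--m_+$ and $m-m'$ have absolute value at most $0.02$. In particular, the bound holds until the first reset.

The pulse of $g_{\rm clr}$ makes $u=x=0$. Let $\omega\in[2\cdot16^\tau,4\cdot16^\tau]$ be the height of the seed pulse that follows. From then until the next reset, $|u-\omega|\le0.01H$. The pulses act on $x$ as follows.

- A pulse of $g_+$ or $g_-$ silences one of $m_+,m_-$ for one timestep. It therefore adds $\omega$ or $-\omega$ to $x$, with error at most $H$.
- In a timer, $i$ timesteps after the seed pulse, $v$ lies in $[2^i\omega-1.01\cdot2^i,\,2^i\omega]$, for $1\le i\le\tau$. The stop pulse silences $m'$ and clears $v$. It therefore adds $2^\tau\omega$ to $x$, with error at most $H$.

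Every other timestep changes $x$ by at most $0.05$. The ReLU does not increase the distance to a non-negative target. So if the register should hold $n$, then

$$|x-n\omega|\le H^2=9^\tau\le\omega/8.$$

Consequently $e=0$ if $n=0$, and $e\ge1$ if $n\ge1$, as Lemma 14 requires. Finally, $n\le2^\tau+H$ gives $x\le(n+1)\omega\le8\cdot48^\tau$. The estimates above give the same bound for $u$ and $v$, which completes the induction. □

### 5.3 A Chain of Counters

*Proof of Theorem 6.* We use levels $0,\dots,k$, each with one automaton, and two absolute constants $M$ and $\tau_1$ chosen below.

*The schedule.* Each level works in *rounds*. A round of level $0$ is one timestep, and level $0$ sends a beat to level $1$ every $\tau_1$ rounds. Level $j\ge1$ receives a beat every $\tau_j$ timesteps, and its rounds last $M$ beats. If $j<k$, it sends a beat to level $j+1$ every $2^{\tau_j}$ rounds. Beats are sent at the start of a round, beginning with the first. Thus

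$$\tau_{j+1}=M\tau_j2^{\tau_j},$$

and each level runs one timestep behind the level below it.

Put $r_0=M\tau_1$ and $r_j=M2^{\tau_j}$ for $j\ge1$. Group the rounds of level $j$ into *epochs* of $r_j$ rounds. An epoch of level $j$ corresponds to one round of level $j+1$.

*The arithmetic.* At the start of each round, level $j$ receives a request $\rho\in\{-1,0,1\}$. Let $n_j$ be the sum of its requests so far. The request to level $0$ is $+1$ on $\langle$. On $\rangle$ it is $-1$ if $n_0>0$, and $0$ otherwise. Thus $n_0$ is the count of the input.

Level $j$ stores only a digit $x_j$, initially $0$. At the start of an epoch, level $j<k$ chooses a carry

$$\sigma=\begin{cases}+1&\text{if }x_j>2r_j,\\-1&\text{if }x_j\le r_j\text{ and }n_{j+1}>0,\\0&\text{otherwise.}\end{cases}$$

It passes $\sigma$ to level $j+1$ as a request. In each round of the epoch, it adds $\rho-\sigma$ to $x_j$. Level $k$ always uses $\sigma=0$, so $x_k=n_k$. No $n_j$ becomes negative.

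For $j<k$, we claim that at the start of every epoch

$$n_j=x_j+r_jn_{j+1},\qquad0\le x_j\le3r_j,\qquad x_j\ge1\text{ if }n_{j+1}>0.$$

Assume this for one epoch, and let $n^*$ be the value of $n_{j+1}$ at its start. After $i\le r_j$ rounds we have $n_j-x_j=r_jn^*+\sigma i\ge0$, which restores the equation when $i=r_j$. There are four cases.

- If $\sigma=+1$, the digit starts in $(2r_j,3r_j]$ and changes by $0$, $-1$ or $-2$ per round.
- If $\sigma=-1$, it starts in $[1,r_j]$ and changes by $0$, $1$ or $2$ per round.
- If $\sigma=0$ and $n^*>0$, it starts in $(r_j,2r_j]$ and changes by at most $1$ per round.
- If $\sigma=0$ and $n^*=0$, it starts in $[0,2r_j]$ and equals $n_j$ throughout.

In the first three cases the digit stays in $[1,3r_j]$, and in the last it stays in $[0,3r_j]$. This proves the claim. It also shows that, after every round,

$$n_j=0\iff x_j=0.\tag{4}$$

So every test on $n_0$ or $n_{j+1}$ above can be made on the corresponding digit.

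A carry of $+1$ raises $n_{j+1}$ to a value no greater than $n_j$. Hence $n_k$ never exceeds the depth of the input. Since $r_k\ge\tau_k\ge\mathrm{tow}(k)$, we also have $x_k\le3r_k$ on the strings in the theorem.

*The implementation.* Level $0$ keeps its clock, carry and digit in its automaton. Each level $1\le j<k$ counts off groups of $2^{\tau_j}$ rounds with a timer, which it resets in the first round of a group and decrements in every round. Its automaton counts the groups modulo $M$ to detect epochs.

Such a level also keeps three signed counters, holding $x_j$, $x_j-r_j$ and $x_j-2r_j$. The last two acquire their offsets during the first epoch, in which $\sigma=0$, by being decreased by a further $1$ and $2$ in each round. Level $k$ keeps only $x_k$. At the end of each round, every counter of level $j$ has absolute value at most $3r_j$.

A counter must outlive the registers of Lemma 16. Its sign is kept in the automaton, and its absolute value is the sum of two registers, called *old* and *new*. Increases go to the new register. Decreases go to the old register if it is non-zero, and otherwise to the new one. Once per round, the automaton moves one unit from old to new if the old register is non-zero. If it is zero, the automaton resets it and exchanges the two names. All registers are also reset in the first round.

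The old register loses at least one unit per round until it is empty, so the names are exchanged at least every $4r_j$ rounds. Every register is therefore reset at least every $9r_j$ rounds, which is $9M^2\tau_j2^{\tau_j}$ timesteps.

A round needs only a bounded number of register operations, independent of $j$ and $\tau_j$. Choose $M$ so that they fit into $M-2$ beats, including the final tests of all signs. Then choose $\tau_1\ge10$ so that $9M^2\tau2^\tau\le3^\tau$ for all $\tau\ge\tau_1$. Level $j$ starts at time $j+1\le\tau_j$, so the conditions of Lemma 16 hold for all time. When a carry is to be chosen, the signs it depends on are already stored in the automata of levels $j$ and $j+1$.

By Lemmas 14 and 16, each level needs a bounded number of cells with bounded integer weights, and is connected only to itself and to adjacent levels. The network accepts when the signals of the level $0$ states with $x_0>0$ sum to at most $0$. By (4), this happens exactly when the current count is zero.

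*Initial values and noise level.* Let $h^*$ be the vector of initial values used above. Start from $0$ instead, add a cell $o\leftarrow1$, and add $(1-o)Uh^*$ to the updates of the other cells. This supplies $Uh^*$ at the first timestep. Afterwards it adds only a bounded multiple of the noise in $o$, because every cell has a bounded number of inputs. The resulting network tolerates noise of size $1/C'$ for an absolute integer constant $C'$. Multiplying all vectors $w_a$ by $C'$ multiplies both the activations and the tolerated noise by $C'$. □

*Proof of Corollary 7.* The lower bound is Theorem 6, padded with unused cells. The upper bound is item 1 of Theorem 5 with $\gamma=1/6$.

For a bounded activation we use the covering argument of Maass and Orponen [1998]. Before noise is added, each coordinate of the state has absolute value at most $(d+1)Q$. Put $\varepsilon=1/60$ and divide this cube into $K=\lceil2d(d+1)Q/\varepsilon\rceil^d$ boxes of side at most $\varepsilon/d$. Two points in one box give laws within $\varepsilon$ of each other once the noise is added. So the conclusion of Lemma 13 holds for $x^i=\langle^{2i}(\langle\rangle)^{n-i}$, with $\mathcal E$ the noise before the last timestep and the boxes as labels. The proof of item 1 then gives a failing string of length at most $4n\le(dQ)^{Cd}$. □

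*Proof of Proposition 8.* Regular languages are covered by Lemma 14. For the other language, an automaton checks that the input has the form $\langle^n\rangle^m$ with $n\ge1$. It switches on $s$ at the first opening bracket and $s'$ at the first closing bracket, that is, at times $1$ and $n+1$. By Lemma 15, the pulse occurs at time $2n+3$. The automaton detects it at time $2n+5$, and accepts only then and only if the form is correct. Initial values and the noise level are handled as in the proof of Theorem 6. □

## 6 Discussion and Conclusions

The CICs show that one ReLU cell counts only if its weights are exact. We have shown that no number of further cells makes counting immune to fresh additive errors. Unbounded activations still give ReLU RNNs a large advantage. With weights of fixed precision and uniform noise, their reliable range is a tower of height $\Theta(d)$, against at most $2^{O(d\log d)}$ for bounded activations. It also follows that tests of feasible length cannot certify that a wide ReLU RNN counts indefinitely under noise. The networks of Theorem 6 pass such tests, and Theorem 5 shows that they eventually fail.

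The obstruction depends on the token entering the state additively. Suppose instead that the token selects the recurrent matrix. Start two cells at $1$, and multiply them by $8$ and $2$ on $\langle$, and by $2$ and $8$ on $\rangle$. Noise of size at most $1/10$ changes each cell by a relative amount of at most $\sum_{t\ge1}2^{-t}/10=1/10$. On every prefix of a Dyck-1 string, the first cell therefore exceeds twice the second exactly when the count is positive. With multiplicative input and unbounded activations, two cells achieve what item 2 of Theorem 5 excludes at every width.

Our results concern what networks can represent. They do not address training, fixed errors in the weights, or deterministic rounding, under which an integer counter can remain exact. The networks of Theorem 6 have exact weights, and activations far beyond any floating-point range. Two questions remain open: whether the tower upper bound holds uniformly over bounded real weights, and whether item 3 of Theorem 5 extends from probability one to bounded error.
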